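# Limits to Exact Estimates of Omissions from Searches

Claude

*Autonomous unpublished manuscript*

## Abstract

The overlap between two searches has long been used to estimate how many items both have missed. Webster and Kemp (2013) showed that for certain priors the Bayesian estimate is exactly a rational function of the counts. Here we find how far this extends, within their model of independent searches and equally findable items. We allow any prior that has unbounded support, grows at most polynomially, and does not depend on the counts. We ask only that the posterior mean and the counts satisfy a nonzero polynomial equation for large data sets. With three or more searches, no prior achieves this. With two searches of predetermined size, the priors that do are exactly those eventually equal to a polynomial times $N!/\Gamma(N+s+1)$.

For the flat prior there is also an obstruction at individual data sets. Whenever it is finite, the posterior mean is a transcendental number for three searches of predetermined size, and for the two exhaustive searches that Webster and Kemp treated approximately. With more searches, all of the same type, it is transcendental for almost every data set.

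## 1 Introduction

Mark-recapture methods owe much of their popularity to simple formulae. If two searchers find $N_A$ and $N_B$ items, with $N_{AB}$ in common, then the Lincoln-Petersen estimate of the total $N$ is $N_AN_B/N_{AB}$, and the refinement by Chapman (1951) is hardly more complicated. Webster and Kemp (2013) showed that an exact Bayesian answer can be just as simple. With predetermined sample sizes and a flat prior, the number $X$ of missed items has posterior mean

$$\langle X\rangle=\frac{(N_A-N_{AB}+1)(N_B-N_{AB}+1)}{N_{AB}-2},\qquad N_{AB}>2. \tag{1}$$

They found similar expressions for some other priors. Rivest and Yauck (2023) extended these to the Waring priors $N!/\Gamma(N+s+1)$ with real $s\ge0$, which are related to a proposal of Fienberg, Johnson and Junker (1999).

Two natural cases have resisted this treatment. The first is the literature search that motivated Webster and Kemp, in which both searchers look for every item. For a flat prior they gave approximations with error bounds, and obtained exact moments by changing the prior to $(N+1)/(N+2)$. The second is the use of three or more searches (Darroch 1958; García-Pelayo 2006). Rivest and Yauck (2023, Section 5) note that this involves a higher hypergeometric function, and that their method does not generally apply.

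One might hope that another change of prior would give a formula for three searches, perhaps with a square root in it, as the likelihood equation is then quadratic. The main result of this paper is that no prior does so, and that for two searches the Waring family is complete up to polynomial factors and finitely many values. This is a characterisation in the spirit of Diaconis and Ylvisaker (1979), who identified conjugate priors in exponential families by a linear posterior mean. Here any algebraic dependence on the data is allowed. We know of no earlier result of this kind for mark-recapture.

Section 2 sets out the model and defines an algebraic formula. Section 3 determines the priors that have one, and then relates the moments for the flat and $1/N$ priors to the Riemann zeta function. Section 4 concludes. The appendices contain two lemmas and the arithmetic proofs.

## 2 Bayesian formulation

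We write $x^{\underline j}=x(x-1)\cdots(x-j+1)$ and $(x)_j=x(x+1)\cdots(x+j-1)$. Angled brackets denote posterior expectations.

### 2.1 The two search procedures

Suppose that $k\ge2$ searches find $n_1,\dots,n_k$ items, and that $r$ different items are found altogether. A *data set* is a list of integers with $1\le n_i\le r\le\sum n_i$. The number missed is $X=N-r$, and the number of repeat findings is

$$m=n_1+\dots+n_k-r .$$

For two searches $m=N_{AB}$, and $r$ is Webster and Kemp's $N_f$.

Given their sizes, the sets found are independent and uniformly distributed. The probability of a union of size $r$ is therefore $\binom Nr/\prod_i\binom N{n_i}$, times a factor that does not involve $N$. A search of predetermined size contributes nothing further. An *exhaustive* search looks for every item, with a uniformly distributed detection probability, and contributes $P(n_i|N)=1/(N+1)$. If $e$ of the searches are exhaustive and the prior is $P(N)$, then

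$$P(N|n_1,\dots,n_k,r)\propto W(N)\,\frac{N^{\underline r}}{\prod_i N^{\underline{n_i}}},\qquad W(N)=\frac{P(N)}{(N+1)^e},\qquad N\ge r. \tag{2}$$

For $k=2$, the cases $e=2$ and $e=0$ give equations (8) and (10) of Webster and Kemp.

Throughout, $P$ is a fixed nonnegative function, possibly improper, that is positive for infinitely many $N$ and is bounded by a power of $N$. Without the last condition (2) could not be normalised for any data set. With it, each moment is finite once $m$ is large enough.

### 2.2 Algebraic formulae

Call a data set *$m_0$-large* if $m$, every $n_i$ and every $r-n_i$ are at least $m_0$. We say that the mean has an *algebraic formula* if there are an $m_0$ and a nonzero real polynomial $Q$ such that

$$Q(n_1,\dots,n_k,r,\langle N\rangle)=0\quad\text{for every $m_0$-large data set.} \tag{3}$$

This is deliberately generous. It includes any expression built from the counts and real constants by arithmetic, extraction of roots, and finitely many case distinctions. The root of (3) that is used may change arbitrarily from one data set to the next.

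More generally, a function $f$ on a set of integer points is *algebraic* if $Q(x,f(x))=0$ throughout that set for some nonzero polynomial $Q$. Appendix A proves the two facts that we need:

- **Lemma 1.** Sums and products of algebraic functions are algebraic, as are quotients by algebraic functions that never vanish. For a real function, $Q$ can be taken real.
- **Lemma 2.** Let $\Sigma$ be an infinite set of positive integers with bounded gaps. Let $f$ be meromorphic on $\mathbb C$, and holomorphic with at most polynomial growth in a right half-plane. If $f$ vanishes at all large points of $\Sigma$, then $f=0$. If $f$ has infinitely many poles, then it is not algebraic on the large points of $\Sigma$.

## 3 Results

### 3.1 The priors that give a formula

**Result 1.** *Under the assumptions of Section 2.1, the posterior mean has an algebraic formula if and only if $k=2$ and there are a real number $s$ and a real polynomial $p$ with*

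$$W(N)=p(N)\,\frac{N!}{\Gamma(N+s+1)}\quad\text{for all large }N. \tag{4}$$

*In that case each moment is a rational function of the counts for all sufficiently large data sets.*

Sufficiency is essentially the known calculation. When $k=2$ and $p=1$, Gauss's summation theorem gives

$$\langle X^{\underline j}\rangle=\frac{(r-n_1+1)_j\,(r-n_2+1)_j}{(m+s-2)^{\underline j}}$$

for large data sets. For general $p$, the mean of a polynomial $f(N)$ is the ratio of the means of $fp$ and $p$ in this special case.

We now prove necessity for $k=2$, leaving $k\ge3$ to Section 3.2. Assume (3), put $g(N)=W(N)/N!$, and let $\Sigma=\{N:g(N)>0\}$. The plan is to reduce the mean to a tail sum, and then use the recurrence for that sum to recover $g$.

**Step 1: a tail sum.** Choose an integer $L\ge m_0$ such that $Q$ remains a nonzero polynomial after substituting $n_1=r-L$. All but finitely many $L$ will do. Write $c=n_2$ and

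$$\mathcal D=\{(r,c):c\ge c_0,\ r-c\ge c_0\}.$$

Here $c_0$ is large enough for these data sets to be $m_0$-large and for the sums below to converge. Then $M(r,c)=\langle X\rangle$ is algebraic on $\mathcal D$.

Suppressing $c$ from the notation, define

$$T_{-1}(r)=g(r)(r-c)!,\qquad T_j(r)=\sum_{x\ge0}\binom{x+j}{j}T_{-1}(r+x)\quad(0\le j\le L+1).$$

The sums are positive, and $T_j(r)-T_j(r+1)=T_{j-1}(r)$. By (2), the posterior probability that $X=x$ is proportional to the $x$th term of $T_L(r)$. Hence

$$M\,T_L(r)=(L+1)T_{L+1}(r+1),\qquad (M+L+1)\,T_L(r)=(L+1)T_{L+1}(r).$$

So $T_{L+1}(r+1)/T_{L+1}(r)=M/(M+L+1)$ is algebraic. Since $\mathcal D$ is preserved by $r\mapsto r+1$, so is $T_{L+1}(r+i)/T_{L+1}(r)$ for each fixed $i\ge0$. Taking differences shows that $T_0/T_{L+1}$ and $T_{-1}/T_{L+1}$ are algebraic.

For $r\in\Sigma$ their quotient is

$$y(r,c)=\sum_{x\ge0}\frac{g(r+x)}{g(r)}\,(r+1-c)_x. \tag{5}$$

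There is therefore a nonzero real polynomial $R$, of total degree $D$ say, with $R(r,c,y(r,c))=0$ whenever $(r,c)\in\mathcal D$ and $r\in\Sigma$. If $r'=r+h$ is the next element of $\Sigma$, then (5) gives

$$y(r,c)=1+\omega_r(c)\,y(r',c),\qquad \omega_r(c)=\frac{g(r')}{g(r)}(r+1-c)_h. \tag{6}$$

**Step 2: the support has bounded gaps.** Choose integers $c_1,b>c_0$ such that neither $R(r,c_1,y)$ nor $R(r,r+1-b,y)$ is the zero polynomial. Along each of these two lines, $y-1$ is a positive root of a nonzero polynomial whose coefficients are fixed polynomials in $r$. So there is an integer $E\geq1$ with $r^{-E}\le y-1\le r^E$ on both lines for large $r\in\Sigma$.

For large $r$, the ratio $(r+1-c_1)_x/(b)_x$ increases with $x$. If $h\ge j=2E+1$, then comparing (5) term by term gives

$$r^{2E}\ge\frac{y(r,c_1)-1}{y(r,r+1-b)-1}\ge\frac{(r+1-c_1)_j}{(b)_j},$$

which is false for large $r$. The gaps in $\Sigma$ are thus bounded, by $H$ say.

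**Step 3: a rational solution of the recurrence.** For large $r$, the polynomial $R_r(c,y)=R(r,c,y)$ is nonzero and has at most $D$ irreducible real factors. Fix a large $r_0\in\Sigma$. One factor $F_{r_0}$ of $R_{r_0}$ vanishes at $(c,y(r_0,c))$ for all $c$ in a set $C$ of more than $D^2(H+1)$ integers from $[c_0,r_0-c_0]$. As $|C|>D$, this factor has degree $d\ge1$ in $y$.

Suppose inductively that $F_r$ is an irreducible factor of $R_r$, of degree $d$ in $y$, that vanishes at $(c,y(r,c))$ for $c\in C$. Put

$$F^*(c,y)=F_r\big(c,\,1+\omega_r(c)y\big).$$

This is irreducible over $\mathbb R(c)$, and has total degree at most $D(H+1)$. By (6), both $F^*$ and $R_{r'}$ vanish at $(c,y(r',c))$ for $c\in C$. In particular $R_{r'}$ involves $y$. Their resultant with respect to $y$ has degree at most $D^2(H+1)$ in $c$ and vanishes on $C$, so it is zero.

Let $F_{r'}$ be $F^*$ divided by the greatest common divisor of its coefficients in $\mathbb R[c]$. By Gauss's lemma it is an irreducible factor of $R_{r'}$. The divisor has no zero in $C$, because $\omega_r>0$ there and no specialisation $F_r(c,\cdot)$ is the zero polynomial. So $F_{r'}$ vanishes at $(c,y(r',c))$ for $c\in C$, and the induction continues.

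We now use the standard device of taking a trace. Let $\bar y_r(c)$ be the average of the $d$ roots of $F_r$ as a polynomial in $y$. It is a real rational function of $c$, whose denominator divides the leading coefficient of $F_r$. By construction,

$$\bar y_r=1+\omega_r\,\bar y_{r'}.$$

**Step 4: its poles do not move.** For $r\ge r_0$, set $U_r=g(r)\bar y_r$ if $r\in\Sigma$. Fill each gap of $\Sigma$ backwards using $U_r=(r+1-c)U_{r+1}$. Then for every $r\ge r_0$,

$$U_r(c)=g(r)+(r+1-c)\,U_{r+1}(c). \tag{7}$$

The reduced monic denominator of $U_r$ divides that of $U_{r+1}$, and has degree at most $D$ when $r\in\Sigma$. It is therefore eventually a fixed real polynomial $B(c)$.

Equation (7) also gives $\deg U_{r+1}\le\max(\deg U_r,0)-1$, where the degree of a rational function is that of its numerator minus that of its denominator. Hence for all large $r$,

$$U_r=A_r/B\ \text{ in lowest terms},\qquad \deg A_r<\deg B .$$

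Letting $c\to\infty$ in (7) shows that

$$g(r)=\lim_{c\to\infty}c\,U_{r+1}(c)=\text{the sum of the residues of }U_{r+1}. \tag{8}$$

In particular $B$ is not constant.

Let $\gamma$ be a root of $B$. Multiplying (7) by $B$ gives $A_r=g(r)B+(r+1-c)A_{r+1}$. Evaluating this at $\gamma$ gives, for large $r$,

$$A_r(\gamma)=\frac{\kappa_\gamma}{\Gamma(r+1-\gamma)},\qquad \kappa_\gamma\ne0. \tag{9}$$

If $\gamma$ is a multiple root we may first differentiate in $c$, obtaining $A_r'(\gamma)=(r+1-\gamma)A_{r+1}'(\gamma)-A_{r+1}(\gamma)$. With $\psi=\Gamma'/\Gamma$, it follows that

$$\frac{A_r'(\gamma)}{A_r(\gamma)}=\psi(r+1-\gamma)+\text{constant}. \tag{10}$$

**Step 5: the poles are simple and differ by integers.** For all but countably many real $c$, the polynomial $R(\cdot,c,\cdot)$ is nonzero and none of the leading coefficients of the $F_r$ vanishes at $c$. For such a $c$, the number $\bar y_r(c)$ is the average of $d$ roots of $R(r,c,\cdot)$. Each root, in any ordering, is an algebraic function of $r\in\Sigma$, and so their average is too.

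Interpolating at $\deg B$ such values of $c$ shows that the coefficients of $A_r/g(r)=B\bar y_r$ are algebraic on the large points of $\Sigma$. The same then holds for $A_r'(\gamma)/A_r(\gamma)$, and for $A_r(\gamma)/A_r(\gamma')$ when $\gamma'$ is another root of $B$.

The function $\psi(z+1-\gamma)$ has infinitely many poles. So does $\Gamma(z+1-\gamma')/\Gamma(z+1-\gamma)$, unless $\gamma-\gamma'$ is an integer. Both grow at most polynomially in a right half-plane. By Step 2, Lemma 2, (9) and (10), the roots of $B$ are simple and differ by integers. Since they are closed under complex conjugation, they are real.

Finally, (8) and (9) give

$$g(r)=\sum_\gamma\frac{\kappa_\gamma}{B'(\gamma)\,\Gamma(r+2-\gamma)}$$

for large $r$. With $s=1-\min\gamma$, each term is a real polynomial divided by $\Gamma(r+s+1)$. This is (4). ∎

### 3.2 Three or more searches

Suppose that (3) holds with $k\ge3$. Fix $n_3,\dots,n_k\ge m_0$ so that $Q$ remains nonzero. This is possible with $n_3$ as large as we please.

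As a function of $(n_1,n_2,r)$, the posterior (2) is now a two-search posterior, with $W(N)$ replaced for large $N$ by $W(N)/\prod_{i\ge3}N^{\underline{n_i}}$. Every sufficiently large two-search data set gives an $m_0$-large data set for the $k$ searches. Section 3.1 therefore shows that $W(N)/N!=G(N)$ for large $N$, where

$$G(z)=\frac{p(z)\prod_{i\ge3}z^{\underline{n_i}}}{\Gamma(z+s+1)}$$

for some real $s$ and nonzero polynomial $p$.

The ratio of any two functions $G$ obtained in this way equals $1$ at all large integers. By Lemma 2 it is identically $1$, so $G$ does not depend on the choice of $n_3,\dots,n_k$. But $G$ vanishes at $0,1,\dots,n_3-1$, and $n_3$ can be arbitrarily large. Hence $W(N)=0$ for all large $N$, a contradiction. This completes the proof of Result 1. ∎

### 3.3 The flat and $1/N$ priors

For two searches, Webster and Kemp's exactly soluble cases are (4) with $p$ constant and $s=0,1,2,4$. Poisson and negative binomial priors are excluded, because (4) behaves like a power of $N$. A flat prior with two exhaustive searches is also excluded. It would require $(N+1)^2p(N)=\Gamma(N+s+1)/N!$, which forces $s$ to be a nonnegative integer, and the right side then has only simple roots.

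Result 1 rules out a general formula, but leaves open the possibility of simple answers at many individual data sets. For the commonest priors this too can be settled. Take $P(N)=1$ or $P(N)=1/N$, and let the searches be all predetermined or all exhaustive. Put

$$K=\begin{cases}k&\text{for a flat prior with predetermined sizes,}\\ k+1&\text{in the other three cases.}\end{cases}$$

Only $K=2$ is covered by (1).

**Result 2.** *In these four cases, suppose that $K\ge3$. For every data set with $\langle N^{K-2}\rangle$ finite,*

$$\mathbb Q\big(\langle N\rangle,\dots,\langle N^{K-2}\rangle\big)=\mathbb Q\big(\zeta(2),\dots,\zeta(K-1)\big).$$

*When $K=3$, the mean and the variance are each transcendental whenever they are finite.*

**Result 3.** *In the same four cases, suppose that $K\ge3$. Among data sets with $r\le t$, the proportion whose posterior mean is finite and transcendental tends to $1$ as $t\to\infty$.*

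The proofs are in Appendices B and C. They use the transcendence of $\zeta(2)=\pi^2/6$, and need no information about the odd zeta values.

Summing rational functions to obtain linear forms in zeta values is a classical technique (see Zudilin 2004). Related nonvanishing determinants appear in Nikishin (1979), and in Ebisu and Iwasaki (2017) for ${}_3F_2(1)$. What is needed here is that the zeta values cannot cancel from the posterior moments, at any data set covered by Result 2.

### 3.4 Examples

Consider two exhaustive searches with a flat prior, so that $K=3$. The mean is finite exactly when $N_{AB}\ge1$. Webster and Kemp's approximation (23) is rational, so by Result 2 it is never exact for this prior.

In the smallest case, $N_A=N_B=N_{AB}=1$, the posterior is proportional to $1/\{N(N+1)^2\}$. This gives

$$\langle X\rangle=\frac{\pi^2-6}{12-\pi^2}-1=0.816\ldots,$$

where their approximation gives $1$. Their change of prior removes the double pole at $N=-1$, and the $\pi^2$ with it.

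Next take three predetermined searches, with a flat prior, $n_i=2$ and $r=3$. The posterior is proportional to $(N-2)/\{N^2(N-1)^2\}$, whose sum is $5-3\zeta(2)$, and

$$\langle N\rangle=\frac{12-\pi^2}{30-3\pi^2}=5.44\ldots .$$

More generally, with $n_i=n+1$ and $r=2n+1$, the normalising sum is a rational multiple of the $n$th linear form in Apéry's (1979) proof that $\zeta(2)$ is irrational.

Finally, if four predetermined searches each find the same single item, a flat prior gives $\langle N\rangle=\zeta(2)/\zeta(3)$. Removing the exceptional data sets from Result 3 would therefore include proving that $\zeta(3)/\pi^2$ is transcendental, which we do not attempt.

### 3.5 Limitations of the results

The results concern exact equality, and do not prevent very accurate approximations. Result 1 concerns algebraic formulae, so it does not exclude expressions containing special functions or sums of unbounded length. Result 3 gives no rate of convergence.

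The modelling assumptions also matter. A prior that depends on $n_3,\dots,n_k$ can simply cancel their factors in (2). If the detection probabilities are known, then a Poisson prior makes $X$ Poisson for any number of searches. Neither situation is covered by Section 2.1.

## 4 Conclusions

We set out to find how far Webster and Kemp's exact estimates can be extended, keeping their search procedures and allowing any fixed prior with unbounded support and at most polynomial growth. For two searches, the mean has an algebraic formula precisely for the priors (4), and the formula is then rational. For three or more searches it never has one.

For the flat and $1/N$ priors, with searches all of one type, the obstruction can be seen in the numbers themselves. Apart from the case that gives (1), the posterior mean is transcendental for almost every data set. When $K=3$, which includes Webster and Kemp's literature search with a flat prior, it is transcendental whenever it is finite.

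## Appendix A: Algebraic functions of the counts

*Proof of Lemma 1.* A function $f$ is algebraic exactly when $qf$ is integral over the ring of polynomial functions, for some nonzero polynomial $q$. Indeed, we can take $q$ to be the leading coefficient of $Q$ in its last variable, and the converse is immediate. Integral elements form a ring, which deals with sums and products. Reversing the coefficients of $Q$ deals with reciprocals. If $f$ is real, take the real or imaginary part of $Q$. ∎

*Proof of Lemma 2.* The zeros of a nonzero bounded holomorphic function on $\operatorname{Re}z>0$ satisfy the Blaschke condition

$$\sum\frac{\operatorname{Re}z_j}{1+|z_j|^2}<\infty$$

(Duren 1970, Chapter 11). After a translation and division by a power of $z+1$, this applies to $f$. Since $\sum_{r\in\Sigma}1/r=\infty$, the first statement follows.

For the second, suppose that $Q(r,f(r))=0$ at all large $r\in\Sigma$. The first statement shows that $Q(z,f(z))$ vanishes identically. So $Q$ involves its second variable, and every pole of $f$ is a zero of its leading coefficient. There are then only finitely many poles. ∎

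## Appendix B: The moments and the zeta values

**A common form.** Each of the four cases has a posterior proportional to

$$w(N)=\frac{N^{\underline r}}{\prod_{i=1}^K N^{\underline{n_i}}},\qquad N\ge r,\qquad 1\le n_i\le r, \tag{11}$$

after the following changes.

- For predetermined sizes and the prior $1/N$, append $n_K=1$.
- For exhaustive searches, add $1$ to $N$, $r$ and each $n_i$. Then append $n_K=1$ for the flat prior, or $n_K=2$ for the prior $1/N$.

Shifting $N$ by $1$ does not affect Results 2 and 3. We use the new variables from now on, with $m=\sum_{i=1}^K n_i-r$.

The rational function $w$ has degree $-m$, so $\langle N^{K-2}\rangle$ is finite exactly when $m\ge K$. Its poles lie in $\{0,\dots,r-1\}$. They have order at most $K-1$, because $N^{\underline{n_1}}$ divides the numerator.

Define $v(N)=N^{K-1}(N-r)w(N)$ and

$$(\mathcal Su)(N)=N^{K-1}(N-r)\,u(N)-u(N+1)\prod_{i=1}^K(N+1-n_i).$$

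Since $v(N+1)=w(N)\prod_i(N+1-n_i)$, we have

$$w(N)\,(\mathcal Su)(N)=u(N)v(N)-u(N+1)v(N+1). \tag{12}$$

If $u$ is a monic polynomial of degree $j<m-K$, then direct expansion and summation of (12) give

$$\mathcal Su=(m-K-j)N^{K-1+j}+\text{lower terms},\qquad \langle\mathcal Su\rangle=0. \tag{13}$$

**Proof of Result 2.** Let $m\ge K$, and let $f$ be a polynomial with rational coefficients and degree at most $K-2$. Expand

$$f(N)w(N)=\sum_{a=0}^{r-1}\sum_{l=1}^{K-1}\frac{c_{a,l}}{(N-a)^l}.$$

As $fw=O(N^{-2})$, we have $\sum_ac_{a,1}=0$. Summing over $N\ge r$ gives

$$\sum_{N\ge r}f(N)w(N)=\lambda_1(f)+\sum_{l=2}^{K-1}\lambda_l(f)\,\zeta(l), \tag{14}$$

where

$$\lambda_l(f)=\sum_ac_{a,l}\quad(l\ge2),\qquad \lambda_1(f)=-\sum_{a,l}c_{a,l}\sum_{j=1}^{r-a-1}j^{-l}.$$

We claim that $f\mapsto(\lambda_1,\dots,\lambda_{K-1})$ is an invertible linear map over $\mathbb Q$. Both spaces have dimension $K-1$, so it suffices to show that the kernel is zero. The argument uses the extreme-pole reasoning familiar from rational and hypergeometric summation (Abramov 1971; Gosper 1978).

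Suppose that every $\lambda_l(f)$ vanishes. Then $\sum_ac_{a,l}=0$ for every $l$, so

$$f(N)w(N)=V(N)-V(N+1),\qquad V(N)=\sum_{a,l}c_{a,l}\sum_{j=1}^{a}(N-j)^{-l}.$$

The function $V$ vanishes at infinity and is regular at integers $N\ge r$. Summing and using (14) gives $V(r)=0$.

Put $u=V/v$, so that $f=\mathcal Su$ by (12). Any poles of $u$ are integers. There is none at $r$, because $v$ has a simple zero there.

Suppose that $u$ has poles. At the largest, $u(N+1)$ is regular, so $N^{K-1}(N-r)$ must vanish. The largest pole is therefore $0$. If $\eta$ is the smallest pole, then $u(N)$ is regular at $N=\eta-1$ while $u(N+1)$ is not. This forces $\eta=n_i\ge1$ for some $i$, a contradiction.

So $u$ is a polynomial. If it is nonzero, then $\deg u<m-K$, because $uv$ vanishes at infinity. By (13), $\mathcal Su$ then has degree at least $K-1$, which is impossible. Hence $u=0$ and $f=0$, proving the claim.

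The vector $(1,\langle N\rangle,\dots,\langle N^{K-2}\rangle)$ is consequently proportional to an invertible rational linear transform of $(1,\zeta(2),\dots,\zeta(K-1))$. Both vectors have first coordinate $1$, so each has coordinates in the field generated by the other.

When $K=3$, this gives $\mathbb Q(\langle N\rangle)=\mathbb Q(\pi^2)$, so the mean is transcendental by Lindemann's theorem. The variance is finite when $m\ge4$. Equation (13) with $u=1$ then makes $\langle N^2\rangle$ a linear polynomial in $\langle N\rangle$ with rational coefficients. The variance is a nonconstant quadratic in $\langle N\rangle$ over $\mathbb Q$, and is transcendental too. ∎

## Appendix C: Almost every data set

For $K=3$, Result 3 follows from Result 2, since almost every data set has $m\ge3$. Assume that $K\ge4$. The idea is that too many algebraic means at neighbouring values of $r$ would make all the moments in Result 2 algebraic.

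**The large-sample limit.** Consider a sequence of data sets and integers $t\to\infty$ such that $(n_1,\dots,n_k,r)/t$ tends to a point of the open convex cone

$$\Omega=\Big\{(\alpha_1,\dots,\alpha_k,\rho):0<\alpha_i<\rho<\textstyle\sum_j\alpha_j\Big\}.$$

Set $\alpha_K=0$ if $K=k+1$. Write $z=N/t$, and define

$$\Lambda(z)=z^{K-1}(z-\rho)-\prod_{i=1}^K(z-\alpha_i).$$

This polynomial has degree $K-1$, and $\Lambda=0$ is the limiting likelihood equation of Darroch (1958). We have

$$\frac{\Lambda(z)}{z^{K-1}}=\sum_i\alpha_i\prod_{j<i}\Big(1-\frac{\alpha_j}z\Big)-\rho .$$

The right side is negative at $z=\rho$, has positive derivative for $z\ge\rho$, and has a positive limit at infinity. So $\Lambda$ has exactly one root $\hat z$ in $[\rho,\infty)$, and it is simple. It depends analytically on $(\alpha,\rho)$. These statements remain true when some of $\alpha_3,\dots,\alpha_k$ are zero.

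For fixed $j$ and large $t$, the polynomial $t^{-K-j}\mathcal S(N^j)$ in $z$ has rational coefficients, degree $K-1+j$ and mean zero, by (13). It converges to $z^j\Lambda(z)$. Subtracting multiples of these polynomials reduces any polynomial $f$ of bounded degree to a polynomial $\operatorname{red}f$ of degree at most $K-2$. The reduction has three properties:

- it preserves the posterior mean;
- it preserves the property of having algebraic numbers as coefficients;
- if $f_t\to f$ with bounded degree, then $\operatorname{red}f_t$ tends to the remainder of $f$ on division by $\Lambda$.

In particular $\operatorname{red}(\Lambda^2)\to0$. For $j\le K-2$, $|z|^j$ is bounded by a constant times $1+\Lambda^2$. Hence

$$\langle\Lambda^2\rangle\le o(1)\,\big(1+\langle\Lambda^2\rangle\big),$$

so $\langle\Lambda^2\rangle\to0$. For small $\delta>0$, $|z-\hat z|$ is bounded by a constant times $|\Lambda(z)|$ on $[\rho-\delta,\infty)$. It follows that $\langle N\rangle/t\to\hat z$.

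**Neighbouring data sets.** Let $\mu_h$ be the posterior mean when $r$ is replaced by $r+h$, with $h\geq0$ fixed. The previous argument gives $\mu_h/t\to\hat z$. The replacement multiplies (11) by $(N-r)^{\underline h}$. Therefore

$$f_h=t^{-h}(N-r)^{\underline h}\,(z-\mu_h/t)$$

has mean zero under the original posterior, and $f_h\to(z-\rho)^h(z-\hat z)$.

Fix $0\le h_1<\dots<h_{K-2}$. Let $\Delta_{\mathbf h}(\alpha,\rho)$ be the determinant of the coefficients of the remainders of $(z-\rho)^{h_1},\dots,(z-\rho)^{h_{K-2}}$ on division by $\Lambda(z)/(z-\hat z)$. If $\Delta_{\mathbf h}\ne0$, the limits of the polynomials $\operatorname{red}f_{h_j}$ are linearly independent. So are the polynomials themselves for large $t$.

Suppose that $\mu_{h_1},\dots,\mu_{h_{K-2}}$ were all algebraic numbers for such a $t$. The equations $\langle\operatorname{red}f_{h_j}\rangle=0$ would be $K-2$ independent linear equations, with algebraic coefficients, for the vector $(1,\langle z\rangle,\dots,\langle z^{K-2}\rangle)$. They determine it up to scale, and its first coordinate is $1$. All its coordinates would then be algebraic, contradicting Result 2. Thus

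$$\Delta_{\mathbf h}(\alpha,\rho)\ne0\ \Longrightarrow\ \text{for large $t$, some $\mu_{h_j}$ is transcendental.} \tag{15}$$

**The determinant is almost never zero.** The function $\Delta_{\mathbf h}$ is analytic on $\Omega$. It extends continuously to boundary points with $\alpha_3=\dots=\alpha_k=0$ and $\alpha_1,\alpha_2<\rho<\alpha_1+\alpha_2$.

At such a point $\Lambda(z)/(z-\hat z)$ is a multiple of $z^{K-2}$. The coefficients of the remainders are then

$$\binom{h_j}{i}(-\rho)^{h_j-i},\qquad 0\le i\le K-3 .$$

Their determinant is a nonzero multiple of the Vandermonde product $\prod_{i<j}(h_j-h_i)$. So $\Delta_{\mathbf h}$ is not identically zero. As $\Omega$ is connected, its zero set has measure zero.

**Counting.** Fix $J\geq K$ and $\varepsilon>0$. Choose a finite union $\Omega'$ of closed boxes inside $\Omega\cap\{\rho<1\}$ that occupies at least a fraction $1-\varepsilon$ of its volume, and avoids the zeros of every $\Delta_{\mathbf h}$ with $h_{K-2}<J$.

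For large $t$, every data set in $t\Omega'$ has at most $K-3$ algebraic numbers among $\mu_0,\dots,\mu_{J-1}$. Otherwise, compactness would give a convergent subsequence contradicting (15).

Now sum over these data sets. There are of order $t^{k+1}$ of them, and shifting $r$ by less than $J$ changes the collection by only $O(Jt^k)$ points. So among all data sets with $r\le t$, the proportion whose mean is infinite or algebraic is at most

$$\varepsilon+\frac{K-3}{J}+o(1).$$

Letting $t\to\infty$, then $J\to\infty$ and $\varepsilon\to0$, proves Result 3. ∎
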